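\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Cal}{\mathrm{cal}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\parhead}[1]{\paragraph{#1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}}

\title{The Price of Robustness in Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much accuracy is lost when an adversary edits $\eta n$ edges of a sparse two-community stochastic block model? Hopkins, Hua, Mohanty, Rajaraman and Steurer recently showed that the loss vanishes as $\eta\to0$, without giving a rate. We show that the loss is in general not linear in $\eta$, and that the best exponent valid throughout the detectable phase is exactly $4/5$.

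Everywhere above the Kesten--Stigum threshold, we give a nearly-linear-time algorithm whose overlap is within $\eta^{4/5-o(1)}$ of the optimal overlap on the uncorrupted graph. Conversely, every estimator, efficient or not, loses $\eta^{4/(3+\alpha)+o(1)}$ whenever $\alpha>1$. Here $\alpha$ measures how influence spreads under belief propagation, and $\alpha\to2$ at the threshold. The attack only deletes edges, and the deleted edges are distributed as a uniformly random sample.
\end{abstract}

\section{Introduction}

In the two-community stochastic block model, the vertices of a graph $G$ on $[n]$ carry independent uniform labels $\sigma_v\in\{\pm1\}$, and each pair $uv$ is an edge with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$, independently. We fix $d$ and $|\lambda|<1$. An estimate $\hat\sigma\in\{\pm1\}^n$ is judged by its \emph{overlap} $\frac1n|\sum_v\sigma_v\hat\sigma_v|$. Positive overlap is possible exactly above the Kesten--Stigum threshold, $d\lambda^2>1$ \cite{MNS15,Mas14,MNS18}. There the best limiting overlap, $\OPT=\OPT_{d,\lambda}$, is attained by belief propagation (BP) \cite{MNS16,YP22}.

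\parhead{The cost of adversarial edits}
Now let an adversary who knows $G$ and $\sigma$ insert or delete $\eta n$ edges. The accuracy of an estimator against this adversary is
\[
\Acc_\eta(\hat\sigma)=\E_{G,\sigma}\ \min_{G':\,|E(G)\triangle E(G')|\le\eta n}\ \E\,\frac1n\Bigl|\sum_v\sigma_v\hat\sigma_v(G')\Bigr|,
\]
where the inner expectation is over the coins of the estimator. Hopkins, Hua, Mohanty, Rajaraman and Steurer \cite{HHMRS26} proved that for each $\eps>0$ there is an $\eta>0$ at which a nearly-linear-time algorithm has accuracy $\OPT-\eps$. Their theorem does not say how $\eps$ and $\eta$ are related, and it comes with no lower bound.

The natural guess is a linear relation. An edit touches two vertices, and a constant number of edits erases all information about a typical vertex. We show that this guess is wrong, and we find the exponent that replaces it.

\begin{theorem}[Algorithm]\label{thm:upper}
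Let $d\lambda^2>1$ and $\eps>0$. For every sufficiently small $\eta>0$ there is an algorithm $\hat\sigma$, running in time $n(\log n)^{O(1)}$, with
\[
\Acc_\eta(\hat\sigma)\ge\OPT-\eta^{4/5-\eps}-o_n(1).
\]
\end{theorem}

The lower bound involves the \emph{influence exponent} $\alpha=\alpha(d,\lambda)<2$, defined in \eqref{eq:alpha}. Informally, a vertex has $\tau^{-\alpha}$ edges that each influence its posterior mean by at least $\tau$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\lambda^2>1$, $\alpha>1$ and $\eps>0$. For every sufficiently small $\eta>0$, every estimator satisfies
\[
\Acc_\eta(\hat\sigma)\le\OPT-\eta^{4/(3+\alpha)+\eps}+o_n(1).
\]
For every $d>1$, we have $\alpha\to2$ as $d\lambda^2\downarrow1$.
\end{theorem}

Thus at no average degree can $4/5$ be replaced by a larger constant in Theorem~\ref{thm:upper}, even with unlimited running time. When $\alpha>1$, the number of extra mistakes \emph{per edit} diverges as $\eta\to0$, for every estimator. We do not determine the exponent at each individual pair $(d,\lambda)$. For $\alpha>1$ it lies between $4/5$ and $4/(3+\alpha)$, and we expect the latter to be the truth.

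\parhead{Our algorithm}
Put $K=\lfloor\eps\log(1/\eta)\rfloor$ and $\tau=\eta^{2/5}$. The subroutines and constants are specified in Section~\ref{sec:upper}.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1}
\begin{enumerate}\itemsep0pt
\item \emph{Initialize.} Compute rough BP messages from the robust eigenvector of \cite{HHMRS26}.
\item \emph{Refine.} Alternate BP iterations with Gauss--Newton steps for the BP equations.
\item \emph{Forget.} Add Gaussian noise of size $\eta^{O(\eps)}$ to the messages and refine again.
\item \emph{Shrink.} Among approximate solutions of the linearized BP equations, minimize a smoothing of $\sum_v|H_v|$, where $H_v$ is the sum of the messages entering $v$.
\item \emph{Round.} Output independent signs $\hat\sigma_v$ with means $\tanh(H_v/\tau)$.
\end{enumerate}}}\end{center}

\subsection{Related work}

\parhead{Robust community detection}
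The closest work is \cite{HHMRS26}. We use its eigenvector algorithm, and its local description of that eigenvector, to obtain our starting point. Robust weak recovery down to the threshold is due to \cite{DdNS21,MRW24}. Guarantees with an explicit dependence on the amount of corruption appear in \cite{MMV16,LM22,DHLSS25}. These need a large signal-to-noise ratio, and at fixed $(d,\lambda)$ they do not approach $\OPT$ as $\eta\to0$. Hopkins and Li \cite{HL24} analyze BP on trees with corrupted leaves, also at large signal-to-noise ratio.

\parhead{Tools}
We rely on the uniqueness theorem of Yu and Polyanskiy \cite{YP22} and the stringy tree lemma of \cite{EKPS00}. The Bhattacharyya potential and the gradual revealing of labels were used for this model in \cite{ACGP21}. Lemma~\ref{lem:sparse} is a nonlinear relative of Haagerup's inequality \cite{Haa79}. Lemma~\ref{lem:info} follows Russo and Zou \cite{RZ16} in bounding selection bias by mutual information. The notation $\prec$ and the use of self-improving bounds come from random matrix theory \cite{EKY13}. The attack draws on noise sensitivity \cite{BKS99} and on the idea of Sudakov minoration.

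\section{Technical overview}

This section is heuristic. Write $\tanh H_v$ for the posterior mean of $\sigma_v$.

\parhead{Where $4/5$ comes from}
About $\tau n$ vertices have $0<|H_v|\le\tau$. An estimator that gives up on them loses $\tau^2$. An estimator that follows the sign of $H_v$ on them is very sensitive. Deleting one edge moves $\tau^{-\alpha}$ fields by $\tau$, and so flips $\tau^{1-\alpha}$ decisions. The labels of those vertices are nearly fair coins, so the number of correct answers changes by $\pm\tau^{(1-\alpha)/2}$. The adversary knows the labels and deletes edges for which this change is negative. The total loss $\tau^2+\eta\tau^{(1-\alpha)/2}$ is at best $\eta^{4/(3+\alpha)}$, which is $\eta^{4/5}$ at $\alpha=2$.

\parhead{Accurate messages are not enough}
Steps 1 and 2 produce fields $H'$ with mean squared error $\eta^{1-o(1)}$. That bound allows all of the error to sit on undecided vertices, and to push each of them away from its true label. Steps 4 and 3 rule out these two possibilities in turn.

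\parhead{Keeping the error off the undecided vertices}
Let $\theta=\tanh(H/\tau)$ and $\theta'=\tanh(H'/\tau)$. The function $\Gamma(H)=\tau\log\cosh(H/\tau)$ satisfies
\begin{equation}\label{eq:bregman}
\Gamma(H')-\Gamma(H)\ge\theta\cdot(H'-H)+\tfrac\tau2(\theta'-\theta)^2,
\end{equation}
because it is convex and its derivative is $1/\tau$-Lipschitz. Step 4 makes the left side at most about $\eta$ on average. We write the linear term on the right as a nearly bounded vector paired with the residual of the BP equations, so it too is about $\eta$. Hence $\|\theta'-\theta\|^2\lesssim\eta/\tau$.

\parhead{Keeping the error uncorrelated with the labels}
After Step 3, the output carries only about $\eta n$ bits of information on $\sigma$ beyond $G$. Such a vector has correlation at most about $\sqrt\eta\,\|\theta'-\theta\|\lesssim\eta/\sqrt\tau$ with the posterior fluctuations of $\sigma$. Balancing $\tau^2$ against $\eta/\sqrt\tau$ gives $\eta^{4/5}$.

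\section{Preliminaries}

\subsection{Conventions}

Constants $C,c>0$ depend only on $d,\lambda$ unless indicated. We always let $n\to\infty$ first. Inner products and norms are divided by $n$, so $\ip{x,z}=\frac1n\sum x_iz_i$ and $\|x\|_p^p=\frac1n\sum|x_i|^p$. We write $\|x\|=\|x\|_2$.

For a small parameter $\tau$, we write $X\prec Y$ if for all $\delta,D>0$ we have $\Pr(|X|>\tau^{-\delta}Y)\le\tau^D$ once $\tau$ is small. The letter $\Lambda$ denotes a deterministic factor $\tau^{-o(1)}$ that may grow from line to line. \emph{Negligible} means $\tau^{\omega(1)}$. All our variables have moments polynomial in $1/\tau$, so negligible events can be discarded, and union bounds over balls of radius $O(\log\frac1\tau)$ are harmless. Outside a negligible event, all degrees in such a ball are $o(\log\frac1\tau)$.

\subsection{Belief propagation on the broadcast tree}

Let $T$ be the Galton--Watson tree with $\mathrm{Poi}(d)$ offspring, in which adjacent labels agree with probability $(1+\lambda)/2$. Its edge-rooted version consists of two such trees joined by an edge. For a directed edge $e$, let $\bar e$ be its reversal and $\sigma_e$ the label of its tail. Deleting $e$ leaves the \emph{back} of $e$, which contains its tail, and the \emph{front}. Write $c\to e$ if the head of $c$ is the tail of $e$ and $c\ne\bar e$. A \emph{path} of length $k$ is a sequence $e_0\to\dots\to e_k$.

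Put $f(h)=\atanh(\lambda\tanh h)$ and $b=\atanh|\lambda|$. Then $|f|\le b$ and $ce^{-2|h|}\le|f'(h)|\le|\lambda|$, and every derivative of $\log|f'|$ is bounded. Define
\[
y^{(0)}_e=\sigma_e\atanh\lambda,\qquad h^{(R)}_e=\sum_{c\to e}y_c^{(R-1)},\qquad y_e^{(R)}=f(h_e^{(R)}).
\]
Here $\tanh h_e^{(R)}$ is the posterior mean of $\sigma_e$ given the labels at depth $R$ in the back of $e$. This is a backward martingale, so the limits $h_e$ and $y_e$ exist. They vanish if the back is finite. Let $H_v$ be the sum of $y_e$ over the edges entering $v$, and let $m_v=\tanh H_v$. The linearization of BP is
\[
(Jx)_e=f'(h_e)\sum_{c\to e}x_c .
\]
We also use the \emph{$t$-revealed} model, where each label is revealed independently with probability $t$ and a revealed vertex has an infinite field. Unless we say otherwise, $t=0$.

Identify a symmetric binary channel with the law $\mu$ of its posterior mean. Let $Q\mu$ be the channel at the root when its children are seen through $\mu$. Let $Q_t\mu=(1-t)Q\mu+t\,\mathrm{Unif}\{\pm1\}$.

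\begin{fact}\label{fact:known}
Let $d\lambda^2>1$.
\begin{enumerate}\itemsep0pt
\item[(a)] \cite[Theorem 1]{YP22} $Q_t$ has a unique fixed point $\mu_t\ne\delta_0$. It attracts every $\mu\ne\delta_0$, and also $\delta_0$ if $t>0$.
\item[(b)] \cite{EKPS00}, \cite[Remark 4]{YP22} Let $\vartheta\mu$ be $\mu$ scaled by $\vartheta\in[0,1]$. For convex $\Psi$, $\int\Psi\,dQ(\vartheta\mu)\ge\int\Psi(\vartheta x)\,dQ\mu(x)$.
\item[(c)] \cite{MNS16,YP22} $\OPT=\E|m_v|$, and every estimator computed from $G$ has overlap at most $\OPT+o_n(1)$ with high probability.
\end{enumerate}
\end{fact}

The labelled graph $G$ converges locally in probability to $T$ \cite[Proposition 36]{BLM15}. On $G$ we let $y=y^{(R_n)}$, with $R_n\to\infty$ slowly, and define $h,H,m,J$ from $y$. Averages over $G$ of local functions of these quantities converge to expectations on $T$, and $\|y-f(h)\|=o_n(1)$. These vectors depend on $\sigma$ and are used only in the analysis. Since $(G,\sigma)$ and $(G,-\sigma)$ have the same law, all statements about $y$ also hold for $-y$.

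\subsection{Influence}

The \emph{weight} of a path $\gamma=(e_0,\dots,e_k)$ is $w(\gamma)=\prod_{i=1}^k|f'(h_{e_i})|$. We define
\begin{equation}\label{eq:alpha}
\alpha=\inf\Bigl\{p>0:\ \E\sum_{\gamma\text{ ending at }e}w(\gamma)^p<\infty\Bigr\}.
\end{equation}
Along a path, $h_{e_i}=y_{e_{i-1}}+s_i$, and we call $s_i$ the \emph{side field}. We use two properties of weights.

\step{Distortion} If $y_{e_0}$ and the side fields are changed by a total of $A$, then $w(\gamma)$ changes by a factor $e^{O(A)}$. Indeed, the fields $h_{e_i}$ change by a total of at most $A/(1-|\lambda|)$.

\step{Reversal} A path and its reversal have the same weight up to a factor $e^{O(\Delta)}$, where $\Delta$ is the largest degree on the path. Indeed, in an Ising model on a tree with arbitrary fields, $\mathrm{Cov}(\sigma_u,\sigma_v)=\mathrm{Var}(\sigma_v)\prod f'(h_e)$. The product is over the edges from $u$ to $v$, and the left side is symmetric.

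\smallskip
To handle finite depths, fix $R_0$ and set
\[
\bar w(\gamma)=\prod_{i=1}^k\sup\bigl|f'\bigl(s_i+f(s_{i-1}+\dots+f(s_1+y))\bigr)\bigr|.
\]
Each supremum is over $|y|\le b$ and over replacing each side field by its version of any depth at least $R_0$. The next three lemmas are proved in Section~\ref{sec:tree}.

\begin{lemma}[Decay of influence]\label{lem:influence}
\leavevmode
\begin{enumerate}\itemsep0pt
\item[(a)] $\alpha<2$, and for fixed $d$ we have $\alpha\to2$ as $d\lambda^2\downarrow1$.
\item[(b)] For $p>\alpha$, the sum of $w^p$ over all paths starting or ending at $e$ has finite moments of all orders. For some $p_0<2$ and $R_0$, the same holds for $\bar w^{p_0}$ in the $t$-revealed model, uniformly in $t$.
\item[(c)] $\E(y_e^{(R)}-y_e)^2\le Ce^{-cR}$.
\item[(d)] The expected number of paths ending at $e$ with weight at least $\tau$ is $\tau^{-\alpha+o(1)}$.
\end{enumerate}
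\end{lemma}

\begin{lemma}[Anticoncentration]\label{lem:anti}
For every interval $I$ of length $\tau$, the probability that $h_e\in I$ and the back of $e$ is infinite is at most $\tau^{1-o(1)}$.
\end{lemma}

\begin{lemma}[Undecided vertices downstream]\label{lem:count}
Let $p>\alpha$, $k=O(\log\frac1\tau)$ and $u,\omega\in[\tau^{O(1)},1]$. Consider the paths of length $k$ from $e$ with weight at least $\omega$ whose last edge has an infinite front and a head $v$ with $|H_v|\le u$. Their number is $\prec1+u\omega^{-p}$. This holds uniformly over all values in $[-b,b]$ substituted for $y_e$.
\end{lemma}

Put $c_0=(2-p_0)\log(1/|\lambda|)$. Say that $e$ has \emph{decay up to $R$} if
\begin{equation}\label{eq:decay}
\sum_{\gamma\text{ of length $j$ starting or ending at }e}w(\gamma)^2\le\Lambda e^{-c_0j}\qquad\text{for all }j\le R.
\end{equation}
A vertex of $G$ is \emph{$R$-good} if its edges satisfy \eqref{eq:decay} with $\bar w$ in place of $w$, and its ball of radius $64R$ is a tree with at most $(2d)^{64R}$ vertices, all of degree at most $R$. By Lemma~\ref{lem:influence}(b), for a suitable $\Lambda=e^{o(R)}$, all but $e^{-\omega(R)}n$ vertices are good with high probability. To \emph{split} a vertex is to replace it by one leaf for each of its edges. This keeps the edges and destroys the paths through the vertex. Let $G^\circ$ be $G$ with its bad vertices split.

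\subsection{Calibration}

The algorithm does not see $\sigma_e$, but the reverse message can stand in for it, since $\E[y_{\bar e}\mid\sigma_e]=a_*\sigma_e$ with $a_*\ne0$. Given a smooth $\phi(\sigma,y)=\phi_0(y)+\sigma\phi_1(y)$, let $F_0(y)=\int_0^y\phi_0$ and $F_1(y)=\int_0^y\phi_1/a_*$. Write $\E[F_1(y_{\bar e})\mid\sigma_e]=a_0+a_1\sigma_e$, and define the symmetric function
\[
\Phi[\phi](y,\bar y)=F_0(y)+F_0(\bar y)+F_1(y)\bar y+F_1(\bar y)y-a_0(y+\bar y)-a_1y\bar y/a_* .
\]
It is linear in $\phi$, its first two derivatives are $O(\|\phi\|_\infty+\|\partial_y\phi\|_\infty)$, and
\begin{equation}\label{eq:calib}
\E\bigl[\partial_1\Phi[\phi](y,y_{\bar e})\mid\sigma_e\bigr]=\phi(\sigma_e,y)\qquad\text{for every }y.
\end{equation}
We also write $\partial_1\Phi$ for the vector $(\partial_1\Phi(y_e,y_{\bar e}))_e$.

\section{Recovery with loss $\eta^{4/5}$}\label{sec:upper}

We state four lemmas and then deduce Theorem~\ref{thm:upper}. Throughout, $G'$ is within $\eta n$ edits of $G$. Vectors on different edge sets are compared by padding with zeros, and message vectors have entries in $[-b,b]$. Let $G'_K$ be $G'$ without the edges at vertices of degree above $K$, and define $G_K$ likewise. Then $G'_K$ and $G_K$ differ in $O(K\eta n)$ edges, and $G_K$ and $G$ differ in $e^{-\omega(K)}n$ edges.

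\begin{lemma}[Initialization]\label{lem:init}
For every $\delta>0$ and all sufficiently small $\eta$, a nearly-linear-time algorithm computes from $G'$ a vector $g$ with $\min_\pm\|g\mp y\|\le\delta$, with high probability.
\end{lemma}

A \emph{local step} updates $O(1)$ numbers on each directed edge of $G'_K$. The new values are $K^{O(1)}$-Lipschitz functions of the numbers on edges sharing an endpoint with it and of $O(1)$ global averages.

\begin{lemma}[Refinement]\label{lem:round}
There are constants $C_0,c$ and a procedure $\mathsf{Refine}_K$, made of at most $e^{C_0K}$ local steps, with the following property. For every $D$ and $K\ge K_0(D)$, with high probability, for all $G'$ and all $g$ with $\|g-y\|^2\le e^{-C_0K}$,
\[
\|\mathsf{Refine}_K(g)-y\|^2\le e^{-cK}\|g-y\|^2+e^{C_0K}\eta+e^{-DK}.
\]
\end{lemma}

Let $\theta_v=\tanh(H_v/\tau)$, and let $N_e=\theta_v$ where $v$ is the head of $e$.

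\begin{lemma}[Linear response of the decisions]\label{lem:adjoint}
For small $\tau$ there is a symmetric function $\Phi_\tau$, with first two derivatives at most $\Lambda$, such that with high probability some vector $\psi$ with $\max_e|\psi_e|\le\Lambda$ satisfies
\[
\|N-\partial_1\Phi_\tau-(I-J^\top)\psi\|_1\le\tau^{10}.
\]
\end{lemma}

\begin{lemma}[Little information gives little correlation]\label{lem:info}
Let $\Omega$ be a random variable with $I(\sigma;\Omega\mid G)\le\kappa n$, and let $z\in[-2,2]^n$ be a function of $(G,\Omega)$. For all small $\tau$,
\[
\E\ip{z,\sigma-m}\le\Lambda\sqrt{\kappa\,\E\|z\|^2}+\tau^{10}+o_n(1).
\]
\end{lemma}

The first two lemmas are proved in Section~\ref{sec:messages} and the other two in Section~\ref{sec:decisions}.

\parhead{Linearizing at an estimate}
For messages $g,z$ on $G'_K$, let $h_e(g)=\sum_{c\to e}g_c$, and let $H_v(z)$ be the sum of $z$ over the edges entering $v$. For symmetric $\Phi$, define
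\begin{align*}
\res(z)_e&=z_e-f(h_e(g))-f'(h_e(g))\,h_e(z-g),\\
\Cal_\Phi(z)&=\frac1n\sum_e\Bigl[\tfrac12\Phi(g_e,g_{\bar e})+\partial_1\Phi(g_e,g_{\bar e})(z_e-g_e)\Bigr]-\frac d2\,\E\Phi(y_e,y_{\bar e}).
\end{align*}
Both are affine in $z$ and computable. Put $x=g-y$ and $x'=z-y$, and let $\bar x_e=x_{\bar e}$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\begin{aligned}
|\res(y)_e|&\le C\,h_e(|x|)^2,&(I-J)x'&=\res(z)-\res(y)+O\bigl(h(|x|)\,h(|x'|)\bigr),\\
|\Cal_\Phi(y)|&\le C_\Phi\|x\|^2,&\ip{\partial_1\Phi,x'}&=\Cal_\Phi(z)-\Cal_\Phi(y)+O\bigl(C_\Phi\ip{|x|+|\bar x|,|x'|}\bigr).
\end{aligned}
\end{equation}
Here $C_\Phi$ is proportional to the $C^2$ norm of $\Phi$. We have omitted terms that are $o_n(1)$ in norm. We have also omitted the places where $G'_K$ differs from $G$. Those change each average we consider by at most $K^{O(1)}(1+C_\Phi)(\eta+e^{-\omega(K)})$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
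Let $\eps$ be small, $K=\lfloor\eps\log\frac1\eta\rfloor$, $\tau=\eta^{2/5}$ and $L=\eta^{-\eps}$. In this proof $\lesssim$ hides a factor $\eta^{-O(\eps)}$. Take $G'$ to be the worst corruption, which is a function of $(G,\sigma)$.

\step{Steps 1--3}
Use Lemma~\ref{lem:round} with $D=2/\eps$, and Lemma~\ref{lem:init} with $\delta^2=e^{-C_0K_0}$. Run $\mathsf{Refine}_k$ for $k=K_0,\dots,K$. Each output meets the hypothesis of the next call. Then run $\mathsf{Refine}_K$ another $O(1/\eps)$ times. Changing the sign of $\sigma$ if necessary, the result satisfies $\|g^0-y\|^2\lesssim\eta$. Applying this to $G$ itself and letting $\eta\to0$ slowly also gives
\begin{equation}\label{eq:yhat}
\text{a function $\hat y$ of $G$ alone with }\min_\pm\|\hat y\mp y\|=o_n(1)\text{ in probability.}
\end{equation}
Add independent $\mathcal N(0,e^{-2C_0K})$ noise to $g^0$ to get $\tilde g$. Clip it to $[-b,b]$ and run $\mathsf{Refine}_K$ another $O(1/\eps)$ times. The result $g$ again has $\|g-y\|^2\lesssim\eta$.

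\step{Step 4}
Linearize at $g$, and let $z$ minimize, over messages on $G'_K$,
\[
\mathcal F(z)=\frac1n\sum_v\Gamma(H_v(z))+L\|\res(z)\|_1+|\Cal_{\Phi_\tau}(z)|+2\|z-g\|^2 .
\]
Let $\theta'_v=\tanh(H_v(z)/\tau)$ and $\Gamma_0=\frac1n\sum_v\Gamma(H_v)$. By \eqref{eq:taylor}, $\mathcal F(y)-\Gamma_0\lesssim\eta$. By \eqref{eq:bregman},
\[
\frac1n\sum_v\Gamma(H_v(z))\ge\Gamma_0+\ip{N,z-y}+\frac\tau2\|\theta'-\theta\|^2-\eta^{1-O(\eps)}.
\]
Since $\Lambda\le L$, Lemma~\ref{lem:adjoint} and \eqref{eq:taylor} give
\[
|\ip{N,z-y}|\le L\|\res(z)\|_1+|\Cal_{\Phi_\tau}(z)|+L^2\|g-y\|\,\|z-y\|+\eta^{1-O(\eps)}.
\]
The third term is at most $\|z-g\|^2+\eta^{1-O(\eps)}$. So $\mathcal F(z)\le\mathcal F(y)$ implies
\begin{equation}\label{eq:shrunk}
\|\theta'-\theta\|^2\lesssim\eta/\tau,\qquad\|H(z)-H\|^2\lesssim\eta .
\end{equation}

\step{The output carries little information}
Let $A$ be the set of endpoints of edges in $G_K\triangle G'_K$, so $|A|\lesssim\eta n$. Let $S\lesssim1$ be the number of local steps taken after the noise is added. Let $\Omega$ consist of the following.
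\begin{enumerate}\itemsep0pt
\item[(i)] The signs relating $g^0$ and $\hat y$ to $y$, and a bit recording whether the high-probability events above hold. If they fail, we omit (iii).
\item[(ii)] The vector $\tilde g$ on the edges of $G$, with fresh noise on the edges missing from $G'$.
\item[(iii)] The set $A$. For each of the $S$ steps, the global averages and the numbers on the edges of $G_K\cap G'_K$ at $A$. The values of $z$ on these edges, and the total contribution to $\Cal_{\Phi_\tau}(z)$ of all edges at $A$. Each number is recorded to $O(S\log\frac1\eta)$ bits.
\end{enumerate}
Part (iii) has entropy $\lesssim\eta n$. For (ii), compare with a Gaussian centered at $\pm\hat y(G)$. This bounds its information by $ne^{2C_0K}\E\|g^0\mp\hat y\|^2\lesssim\eta n$. Hence $I(\sigma;\Omega\mid G)\lesssim\eta n$.

From $(G,\Omega)$ we can simulate the $S$ steps on the edges that avoid $A$. Rounding errors grow by at most $K^{O(S)}$, so we recover $g$ there to within $\eta^{100}$. With $z$ fixed on the edges at $A$, its other coordinates minimize a strongly convex function that we know uniformly to within $\eta^{90}$. So we recover them to within $\eta^{40}$ in norm. By \eqref{eq:yhat} we also recover $\theta$. Thus $\theta'-\theta$ is within $\eta^{1-O(\eps)}$, in $\|\cdot\|_1$, of a function of $(G,\Omega)$. Lemma~\ref{lem:info} and \eqref{eq:shrunk} now give
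\[
\E\ip{\theta-\theta',\sigma-m}\lesssim\eta/\sqrt\tau .
\]

\step{Step 5}
The expected overlap is at least
\[
\E\ip{\sigma,\theta'}=\E\ip{\sigma,\theta}+\E\ip{m,\theta'-\theta}+\E\ip{\sigma-m,\theta'-\theta}.
\]
The first term tends to $\E[m_v\theta_v]$, which is at least $\OPT-\tau^{2-o(1)}$ by Lemma~\ref{lem:anti}. We split the second term into three parts. Vertices with $|H_v|\le L\tau$ contribute $\lesssim\tau^2$, again by Lemma~\ref{lem:anti}. Vertices with $|H_v|>L\tau$ and $|H_v(z)-H_v|\le|H_v|/2$ have $|\theta'_v-\theta_v|\le2e^{-L}$. The others have $|m_v|\le2|H_v(z)-H_v|$, so they contribute at most $2\|H(z)-H\|\,\|\theta'-\theta\|\lesssim\eta/\sqrt\tau$. The total loss is $\lesssim\tau^2+\eta/\sqrt\tau=2\eta^{4/5}$. Rescaling $\eps$ gives the stated bound.

\step{Running time}
The function $\Phi_\tau$ and the targets $\E\Phi$ do not depend on $n$ and are built into the algorithm. The Lipschitz constant of $\mathcal F$ in $\|\cdot\|$ does not depend on $n$ either. So $\eta^{-O(1)}$ projected subgradient steps find $z$ to within $\eta^{100}$. Everything after the initialization therefore takes $O_\eta(n)$ arithmetic operations.
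\end{proof}

\section{An attack by random-looking deletions}

We now prove Theorem~\ref{thm:lower}. Its last sentence is Lemma~\ref{lem:influence}(a). Assume $\alpha>1$, fix a small $\eps$, and let $\tau=\eta^{2/(3+\alpha)}$. Call a pair $(e,v)$ of an undirected edge and a vertex \emph{pivotal} if the following hold:
\begin{itemize}\itemsep0pt
\item $v$ has degree two, and both components of $T-v$ are infinite;
\item $\tau^{1+\eps}\le|H_v|\le\tau$;
\item after $e$ is deleted, $H_v$ has the opposite sign and magnitude at least $\tau$.
\end{itemize}

\begin{lemma}[Pivotal pairs]\label{lem:pivotal}
For small $\tau$, the root lies in at least $\tau^{1-\alpha+2\eps}$ pivotal pairs in expectation. Each vertex lies in $\prec\tau^{-\alpha}$ of them, and each edge in $\prec\tau^{1-\alpha}$.
\end{lemma}

\begin{proof}
By distortion, the path from $e$ to $v$ has weight at least $c\tau$. The upper bounds then follow from Lemmas~\ref{lem:influence}(b) and~\ref{lem:count}.

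Let $X$ count the edges behind a given edge whose deletion moves its message by at least $3\tau$. Given the labels and side fields along a path, its first message has magnitude at least $c$ with probability at least $c$. So $\E X\ge\tau^{-\alpha+o(1)}$, by distortion and Lemma~\ref{lem:influence}(d). Since $X\prec\tau^{-\alpha}$, we get $\Pr(X\ge2\tau^{-\alpha+\eps})\ge\tau^{o(1)}$.

Let $A_+$ be the event that at least $\tau^{-\alpha+\eps}$ of these deletions raise the message, and $A_-$ the event that this many lower it. Negating all labels exchanges the two events and negates the message. So both have probability $\tau^{o(1)}$. With constant probability the root has exactly two children, and then the joint law of their subtrees is at least $c$ times the product law. Apply Cauchy--Schwarz over $O(1/\tau)$ intervals of length $\tau$. It shows that with probability $\tau^{1+o(1)}$, the first subtree is in $A_+$, the second is in $A_-$, and $|H_v|\le\tau$. By Lemma~\ref{lem:anti}, requiring $|H_v|\ge\tau^{1+\eps}$ removes only $\tau^{1+\eps-o(1)}$ of this. Whatever the sign of $H_v$, one of the subtrees then supplies $\tau^{-\alpha+\eps}$ pivotal edges.
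\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\Acc_\eta(\hat\sigma)\ge\OPT-L$ for infinitely many $n$, where $L=\tau^{2+4\eps}$. We derive a contradiction for small $\eta$. Rescaling $\eps$ then proves the theorem.

\step{Choosing the targets}
Move the thresholds in the definition of pivotality slightly, so that they carry no atoms. Pivotality does not depend on the global sign. So by \eqref{eq:yhat} it is determined by $G$ alone, up to $o(n)$ pairs, if ``infinite'' is read as ``sufficiently deep''. Keep a pair $(e,v)$ only if $v$ precedes both its neighbors in an independent random order. Then discard the vertices in more than $\tau^{-\alpha-\eps}$ pairs, and the edges in more than $k$ pairs, where $k\approx\tau^{1-\alpha-\eps}$ is odd. The remaining set $\mathcal P$ has $\E|\mathcal P|\ge\frac14\tau^{1-\alpha+2\eps}n$. Its vertices form an independent set $U$, of size $\tau^{1-o(1)}n$ at most. Put $t_v=\sgn H_v$.

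\step{A good estimator reacts to pivotal edges}
Let $Z$ contain each edge of $G$ independently with probability $\rho=\eta/d$. With high probability $|Z|\le\eta n$. Define
\[
x(G')=\E\bigl[\sgn\ip{\sigma,\hat\sigma(G')}\cdot\hat\sigma(G')\bigr],\qquad Y(G)=\E_Z\,x(G-Z),\qquad\err_v(G)=1-\sgn(H_v)Y_v(G),
\]
where the first expectation is over the coins. Then $\E\ip{\sigma,Y}\ge\OPT-L-o_n(1)$. Apply Lemma~\ref{lem:info}, with $\Omega$ consisting of $Z$, the coins and one sign, and with its parameter tending to $0$. This gives $\E\ip{\sigma-m,Y}\le o_n(1)$. Therefore
\[
\E\frac1n\sum_v|m_v|\,\err_v(G)\le L+o_n(1).
\]
It follows that $\E\sum_{(e,v)\in\mathcal P}\err_v(G)\le\tau^{-\alpha-1-\eps-o(1)}Ln$.

The same bound holds for $\err_v(G-e)$. To see this, change variables from $G$ to $G-e$. The sum over edges becomes at most $3d/n$ times a sum over non-edges whose insertion moves $H_v$ by at least $\tau$, and now $|H_v|\ge\tau$. There are $\prec\tau^{-\alpha}n$ such non-edges by Lemma~\ref{lem:influence}(b).

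Both error sums are much smaller than $\E|\mathcal P|$. For a pivotal pair, $t_v(Y_v(G)-Y_v(G-e))=2-\err_v(G)-\err_v(G-e)$. Hence
\begin{equation}\label{eq:react}
\E\sum_{(e,v)\in\mathcal P}t_v\bigl(Y_v(G)-Y_v(G-e)\bigr)\ge1.9\,\E|\mathcal P| .
\end{equation}

\step{Coupling the deletions to the labels}
We redraw the labels on $U$. For $v\in U$, let $p_v\in[c,1-c]$ be the probability, on the tree, that $\sigma_v=1$ given the labels of its two neighbors. Draw independent fair signs $r_v$. Let $\sigma^\sharp_v=r_v$ with probability $2c$, and otherwise use an independent coin, chosen so that $\Pr(\sigma_v^\sharp=1)=p_v$. Let $\sigma^\sharp=\sigma$ outside $U$.

In the block model, the conditional probability that $\sigma_v=1$ given everything else differs from $p_v$ only through the non-edges, by $o_n(1)$ on average. Couple the labels in $U$ one at a time. This shows that $(G,\sigma^\sharp)$ becomes an exact sample of the model after $o(n)$ labels are changed.

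Let $Z^+$ contain each edge independently with probability $2\rho$. For $e\in Z^+$, let $U_e$ be the set of $v$ for which $e$ is the only edge of $Z^+$ with $(e,v)\in\mathcal P$. These sets are disjoint. Let $\epsilon_e$ be the majority of $(t_vr_v)_{v\in U_e}$, padded with fresh fair signs to $k$ entries. Put $Z=\{e\in Z^+:\epsilon_e=1\}$. The $\epsilon_e$ are independent fair signs, so given $(G,\sigma)$ the set $Z$ has exactly the law used above. But $Z$ is correlated with $\sigma^\sharp$. For $v\in U_e$,
\[
\E[\sigma_v^\sharp\mid G,\sigma,Z^+,\epsilon]=2p_v-1+\beta t_v\epsilon_e,\qquad\beta\ge c/\sqrt k,
\]
and for the other $v\in U$ this conditional mean is $2p_v-1$.

\step{The loss}
Given $G$, the vector $\hat\sigma(G-Z)$ is independent of $\sigma$. So its inner product with $(\sigma_v-2p_v+1)_{v\in U}$ is $o_n(1)$ in probability, and
\[
\E\ip{\sigma^\sharp-\sigma,x(G-Z)}=\frac\beta n\,\E\sum_{(e,v)\in\mathcal P}\mathbf 1[e\in Z^+,v\in U_e]\,\epsilon_et_v\,x_v(G-Z)+o_n(1).
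\]
Given $e\in Z^+$, the condition $v\in U_e$ fails with probability at most $2\rho\tau^{-\alpha-\eps}\le0.01$. Moreover
\[
\E[\epsilon_ex_v(G-Z)\mid G,\sigma,e\in Z^+]=\frac{Y_v(G-e)-Y_v(G)}{2(1-\rho)}.
\]
By \eqref{eq:react}, $\E\ip{\sigma^\sharp-\sigma,x(G-Z)}\le-\beta\rho\,\E|\mathcal P|/n+o_n(1)\le-\tau^{2+3\eps}$.

It remains to restore the absolute value in the overlap. As $U$ is small, $\ip{\sigma^\sharp,\hat\sigma}$ and $\ip{\sigma,\hat\sigma}$ have the same sign unless $|\ip{\sigma,\hat\sigma}|\le\OPT/2$. By Fact~\ref{fact:known}(c) and Markov's inequality, this has probability $O(L)$. Thus
\[
\E|\ip{\sigma^\sharp,\hat\sigma(G-Z)}|\le\OPT-\tau^{2+3\eps}+O(L)<\OPT-2L .
\]
But $G-Z$ is an allowed corruption for the instance $(G,\sigma^\sharp)$. This contradicts our assumption.
\end{proof}

\section{Robustly estimating the messages}\label{sec:messages}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
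Let $W^{(\ell)}_e$ be $(d\lambda)^{-\ell}$ times the sum of the labels at depth $\ell$ in the back of $e$. We use two results of \cite{HHMRS26}, reversing their orientation of edges. By their Theorem~5.1, the unit second eigenvector of the nonbacktracking matrix of $G$ can be computed from $G'$ in nearly-linear time, up to sign and to any fixed accuracy, once $\eta$ is small. By their Lemma~4.3, this eigenvector is within $O((d\lambda^2)^{-\ell/2})+o_n(1)$ of the unit vector along $\pm W^{(\ell)}$. So after rescaling we can estimate $\pm W^{(\ell)}$, for large $\ell$, to any fixed accuracy.

On the tree, $W^{(\ell)}$ converges in $L^2$ to a limit $W$ with $\E[W_e\mid\sigma_e]=\sigma_e$. Let $M_j$ be the posterior mean of $\sigma_e$ given $j$ levels of the back of $e$ and the signs of $W$ at level $j$. Since $W$ is measurable with respect to arbitrarily deep labels, $M_j$ is a conditional expectation of $\tanh h_e$. By Fact~\ref{fact:known}(a) its second moment converges to that of $\tanh h_e$. So $M_j\to\tanh h_e$ in $L^2$.

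Hence $y_e$ is approximated in $L^2$ by a bounded function of finitely many levels of the tree and the values of $W$ there. We may take this function to be Lipschitz in $W$ and to vanish on large neighborhoods. Evaluate it on $G'$ with the estimate of $W$. The fraction of neighborhoods that contain an edit vanishes with $\eta$.
\end{proof}

Lemma~\ref{lem:round} rests on two estimates. The first is deterministic and says that BP shrinks sparse errors. For arbitrary numbers $h_e$, let $(\mathcal Na)_e=f(h_e+\sum_{c\to e}a_c)-f(h_e)$.

\begin{lemma}[Sparse errors contract]\label{lem:sparse}
Consider a graph with degrees at most $K$ in which every nonempty subgraph has $|E|\le(1+\frac1{16K})(|V|-1)$. Suppose every edge has decay up to $K$. If $\max|a_e|\le2b$ and $j\le K$, then
\[
\|\mathcal N^ja\|^2\le CK^{12}\Lambda^2e^{-c_0j/3}\|a\|^2 .
\]
By scaling, the same bound holds for $J^ja$, for every $a$.
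\end{lemma}

Dense errors need not contract, because $J$ can have large outlying eigenvalues. The second estimate shows that finitely many calibrations suffice to control them.

\begin{lemma}[The linearized equations are well conditioned]\label{lem:linear}
There is a finite set $\mathcal Q$ of symmetric polynomials such that for all small $\tau$, with high probability, every $x$ with $\max|x_e|\le2b$ satisfies
\[
\|x\|\le\Lambda\Bigl(\|(I-J)x\|+\sum_{\Phi\in\mathcal Q}|\ip{\partial_1\Phi,x}|\Bigr)+\tau .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $B=(2d)^{64K}$. The procedure first applies $K$ iterations of BP on $G'_K$ to $g$, giving $g_1$. It then linearizes at $g_1$ and takes $B^3$ projected gradient steps from $g_1$ on the convex quadratic
\[
\mathcal E(z)=\|\res(z)\|^2+\sum_{\Phi\in\mathcal Q}\Cal_\Phi(z)^2 .
\]
Put $x=g-y$ and $x_1=g_1-y$. Let $\zeta$ stand for any quantity $e^{O(K)}\eta+e^{-\omega(K)}$.

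Apart from $\zeta n$ edges near edits or bad vertices, $x_1$ agrees with $\mathcal N^Kx$ computed on $G^\circ$, up to $o_n(1)$ in norm. Let $a$ keep the entries of $x$ of magnitude above $B^{-3}$. At most $B$ paths of length $K$ start or end at any edge of $G^\circ$. So $\mathcal N^Kx-\mathcal N^Ka$ has entries at most $B^{-2}$ and norm at most $B\|x\|$.

The paths of length at most $K$ from the support of $a$ span at most $2B^7e^{-C_0K}n$ vertices. We check that this subgraph satisfies Lemma~\ref{lem:sparse} when $C_0$ is large. Put $\iota=1/(32K)$. The expected number of $s$-sets in $G$ that span at least $(1+\iota)s$ edges is at most $(C(s/n)^\iota)^s$. So with high probability there are none with $s\le e^{-C'K}n$. Cycles of $G^\circ$ have length at least $64K$, and $(1+\iota)s\le(1+2\iota)(s-1)$ for $s\ge64K$. Pendant edges preserve the required inequality. Lemma~\ref{lem:sparse} now gives
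\[
\|x_1\|_4^4\le e^{-2cK}\|x\|^2+\zeta,\qquad\|x_1\|^2\le B^2\|x\|^2+\zeta .
\]

By \eqref{eq:taylor}, $\mathcal E(y)\le K^{O(1)}\|x_1\|_4^4+\zeta$. The gradient of $\mathcal E$ is $K^{O(1)}$-Lipschitz. So the output $z$ satisfies $\mathcal E(z)\le\mathcal E(y)+K^{O(1)}\|x_1\|^2/B^3$.

Apply Lemma~\ref{lem:linear} to $x'=z-y$, with $\tau=e^{-DK}$. The squared cross terms in \eqref{eq:taylor} are at most $K^{O(1)}\|x_1\|_4^2\|x'\|_4^2$, and $\|x'\|_4^2\le2b\|x'\|$. Thus
\[
\|x'\|^2\le e^{o(K)}\bigl(\|x_1\|_4^4+\|x\|^2/B+\|x_1\|_4^2\|x'\|+\zeta\bigr)+2e^{-2DK}.
\]
Absorbing the term with $\|x'\|$ by the AM--GM inequality finishes the proof.
\end{proof}

\subsection{Sparse errors contract}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $M_j(e)$ be the sum of $a_{e_0}^2$ over the paths $e_0\to\dots\to e_j=e$.

\step{One output}
We first show that
\begin{equation}\label{eq:one}
(\mathcal N^ja)_e^2\le CK^4\Lambda e^{-c_0j/3}M_j(e).
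\end{equation}
Unfold the computation into a tree of height $j$. Let $\delta_z$ be the value at node $z$, and let $M=M_j(e)$. Call a node \emph{quiet} if $|\delta|\le K^{-2}$ at all its proper descendants. Below a quiet node every slope is within a factor $e^{O(1/K)}$ of its unperturbed value. So by Cauchy--Schwarz, a quiet node of height $i$ has $\delta_z^2\le C\Lambda e^{-c_0i}M_i(z)$. This proves \eqref{eq:one} if $e$ is quiet.

The quiet nodes with $|\delta_z|>K^{-2}$ have disjoint subtrees, so there are at most $C\Lambda K^4M$ of them. Every node that is not quiet is an ancestor of one of these. At such nodes use $|f'|\le|\lambda|\le e^{-c_0/2}$, and sum over their quiet children. This gives $|\delta_e|\le CK^6\Lambda^{3/2}e^{-c_0j/2}M^{3/2}$. Since $|\delta_e|\le2b$, we have $\delta_e^2\le C|\delta_e|^{2/3}$, and \eqref{eq:one} follows.

\step{Errors rarely merge}
Let $M_j'(v)$ be the second largest value of $M_j$ among the edges entering $v$. We claim that $\sum_vM'_j(v)\le4\sum_ea_e^2$.

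By Edmonds' description of the forest polytope \cite{Edm71}, there is a random forest that contains each edge with probability at least $1-\frac1{16K}$. Each path of length at most $K$ survives in it with probability at least $7/8$. So with probability at least $1/2$, both of the two largest sums at $v$ keep half of their value. Root each tree of the forest. One of those two edges enters $v$ from a child, and then all surviving paths ending in it run upward. Only one upward path of length $j$ starts at any edge, and the claim follows.

\step{Summing over outputs}
From an output $z_j=e$, descend by letting $z_{i-1}$ be the child of $z_i$ with the largest $M_{i-1}$. Let $\iota_0=|a_{z_0}|$. For $i\ge1$, let $\iota_i$ be the sum of $|\delta|$ over the other children of $z_i$. By \eqref{eq:one}, $\iota_i^2\le CK^6\Lambda e^{-c_0i/3}M'_{i-1}(\text{tail of }z_i)$.

Take the last $i$ with $\iota_i>1/K$, or $i=0$ if there is none. There $|\delta_{z_i}|\le CK\iota_i$, and from there on distortion is bounded. Hence
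\[
|\delta_e|\le CK\sum_iw(z_i,\dots,z_j)\,\iota_i .
\]
Square and sum over $e$. Use \eqref{eq:decay} for the paths of length $j-i$ from $z_i$, and then the claim.
\end{proof}

We will combine Lemma~\ref{lem:sparse}, for forests, with the following observation.

\begin{fact}\label{fact:esd}
Let $A$ be indexed by vertices or edges of $G$. Suppose that it has bounded entries and boundedly many nonzero entries in each row and column, all joining indices at bounded distance. Suppose that $\|Ax\|\le a\|x\|$ whenever $x$ is supported in a bounded ball with a sufficiently large acyclic neighborhood. Then with high probability all but $o(n)$ singular values of $A$ are at most $2a$. If instead $\|Ax\|\ge a\|x\|$ for such $x$, all but $o(n)$ are at least $a/2$.
\end{fact}

\begin{proof}
Only $o(n)$ indices are near short cycles. So for each fixed $j$, all but $o(n)$ diagonal entries of $(A^\top A)^j$ are at most $a^{2j}$. Take traces and let $j\to\infty$. For the lower bound, argue in the same way with $\|A\|^2I-A^\top A$.
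\end{proof}

\subsection{The linearized equations are well conditioned}

We hold out a few vertices. The entries of $x$ that enter them turn out to be nearly determined by a low-dimensional subspace that does not depend on their neighborhoods. So these entries behave like independent samples.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $R=C\log\frac1\tau$, with $C$ so large that all errors of the form $\Lambda e^{-cR}$ below are at most $\tau^{10}$. Let $J^\circ$ be the analogue of $J$ on $G^\circ$ with fields $h^{(R)}$. Put $A=I-J^\circ$ and $r=\|Ax\|+\tau^2$. By Lemma~\ref{lem:influence}(c), $r\le\|(I-J)x\|+2\tau^2$.

Let $F$ contain each vertex independently with probability $\rho=(2d)^{-640R}$. Let $\mathcal B$ consist of the bad vertices and of those with more than $20$ vertices of $F$ within distance $3R$. Then $|\mathcal B|\le\rho^{10}n$ with probability at least $0.99$. Let $J_0$ be the analogue of $J$ on $G-F$ with $\mathcal B$ split, using the fields $h^{(R)}$ of $G-F$. Extend it by zero to the edges at $F$. Put $A_0=I-J_0$ and $V=A_0-A$.

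\step{The effect of holding out}
Consider an entry of $V$ in a row with a good tail. Two vertices of $F$ lie within distance $3R$ of it with probability at most $\rho^{1.8}$. A single one changes the entry by at most $C\bar w$ of the path from it, omitting the first $R_0$ edges. By \eqref{eq:decay}, the entry has second moment at most $\Lambda\rho$. Rows and columns have at most $R$ nonzero positions. So for each fixed $z$,
\begin{equation}\label{eq:V}
\E_F\|Vz\|^2+\E_F\|V^\top z\|^2\le\Lambda\rho\|z\|^2 .
\end{equation}

Deleting a vertex changes a field at distance $j$ by $O(|\lambda|^j)$. So the weights of $J_0$ have decay up to $R$, by the definition of $\mathcal B$. On acyclic regions, Lemma~\ref{lem:sparse} gives $\|J_0^jz\|\le\Lambda e^{-cj}\|z\|$ for $j\le R$. There we get
\[
\tfrac12\|z\|\le\|z-J_0^Rz\|\le\sum_{j<R}\|J_0^jA_0z\|\le\Lambda\|A_0z\| .
\]
Let $\mathcal U$ be the span of the right singular vectors of $A_0$ with singular value below $1/(4\Lambda)$. By Fact~\ref{fact:esd}, $\dim\mathcal U\le\rho^{10}n$. The space $\mathcal U$ depends only on $\mathcal B$ and the labelled graph $G-F$.

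\step{Near $F$, the vector $x$ comes from $\mathcal U$}
Call $v\in F$ \emph{isolated} if its ball of radius $10R$ contains no bad vertex and no other vertex of $F$. In expectation, all but $\rho^{1.8}n$ vertices of $F$ are isolated. Let $z$ be the part of $Vx$ within distance $3R$ of isolated vertices, and let $\xi=\sum_{j<R}J_0^jz$. Then
\[
A_0(x-\xi)=Ax+\epsilon,\qquad\text{where }\epsilon=Vx-z+J_0^Rz\text{ and }\E_F\|\epsilon\|^2\le\rho\tau^{10}.
\]
Near an isolated $v$, the nonzero rows of $V$ are edges at $v$ or edges pointing away from $v$. So $\xi$ vanishes on the edges of $G-F$ that point toward $v$.

Let $x(s)=e^{-sA^\top A}x$ and $u(s)=e^{-sA_0^\top A_0}(x-\xi)$. The first does not depend on $F$, and it satisfies $\|Ax(s)\|\le r$ and $\|x(s)-x\|\le\sqrt s\,r$. The difference $\Delta=x(s)-\xi-u(s)$ starts at $0$ and obeys
\[
\Delta'=-A_0^\top A_0\Delta+V^\top Ax(s)+A_0^\top\bigl(V(x(s)-x)+\epsilon\bigr).
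\]
Choose $s=\tau^{-o(1)}$ so large that $u(s)$ is within $\rho^{10}$ of a vector $u\in\mathcal U$. Then $\|u\|\le\Lambda$. By \eqref{eq:V}, $\E_F\|\Delta\|^2\le\Lambda\rho r^2$.

For $w\notin F$, let $H^0_w$ be its total depth-$R$ field in $G-F$, and let $Y_w=f(H^0_w)$. Let $X_w$ be $f'(H^0_w)$ times the sum of $u$ over the edges of $G-F$ entering $w$, clipped to $[-2b,2b]$. Set $X_w=0$ if $w$ has degree above $R$ in $G-F$. If $w$ is adjacent to an isolated $v$, then $Y_w=y^{(R)}_{w\to v}$. In that case $X_w-x_{w\to v}$ is controlled by nearby entries of $Ax$, $x(s)-x$, $\Delta$ and $u(s)-u$. Therefore
\begin{equation}\label{eq:cavity}
\E_F\frac1{\rho n}\sum_{v\in F}\sum_{w\sim v}(X_w-x_{w\to v})^2\le\Lambda r^2 .
\end{equation}

\step{Independence}
A \emph{star statistic} at $v$ is a linear or quadratic form in the entries $x_{w\to v}$. Its coefficients are functions of $\sigma_v$ and the pairs $(\sigma_w,y_{w\to v})$, with size and Lipschitz constant polynomial in the degree. We need only finitely many such statistics, fixed in advance.

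Given $F$ and the labelled graph $G-F$, the labels and neighborhoods of the vertices of $F$ are independent. Fix $\mathcal B$ and $u$, and let $\pi$ be the empirical law of $(\sigma_w,Y_w,X_w)$. The triples adjacent to $v\in F$ are asymptotically a Poisson process with intensity $d(1+\lambda\sigma_v\sigma')\pi(d\sigma',dy,dX)$. Truncate degrees at $R$. By Hoeffding's inequality, the average over $F$ of a star statistic of these triples is within $\rho$ of its mean, except with probability $e^{-\rho^3n/\Lambda}$. There are at most $e^{\rho^9n}$ choices of $\mathcal B$ and of a point in a $\rho^2$-net of the ball of radius $\Lambda$ in $\mathcal U$. So with high probability the estimate holds for all $\mathcal B$ and $u$ at once, with error $\Lambda\rho$.

Thus for typical $(G,\sigma)$ and every $x$, we can choose $F$ so that this holds, the sum in \eqref{eq:cavity} is at most $\Lambda r^2$, and the star statistics of $x$ have nearly the same averages over $F$ as over $G$. Moving the $y$-coordinates of $\pi$ by $\tau^{10}$ on average makes its $(\sigma,y)$-marginal exactly the law of $(\sigma_e,y_e)$. We conclude that the average over $G$ of each star statistic equals its Poisson expectation. The error is $\Lambda r$ for linear statistics and $\Lambda r(\|x\|+r)$ for quadratic ones.

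\step{The variance recursion}
Write $\ell(\phi)=\E_\pi[\phi(\sigma,y)X]$ and $q(\phi)=\E_\pi[\phi(\sigma,y)X^2]$. Compute $\frac1n\sum_e\phi(\sigma_e,y_e)x_e^2$ in two ways. First group the edges by head. Then replace $x$ by $Jx$ and group them by tail. The Mecke formula gives
\[
q(\phi)=q(\mathcal K\phi)+\E_{\pi\otimes\pi}[\kappa_\phi XX']+O\bigl(\Lambda r(\|x\|+r)\bigr).
\]
Here $\kappa_\phi$ is a continuous kernel on pairs of points $(\sigma,y)$ that does not depend on $\tau$, and
\[
\mathcal K\phi(\sigma',y)=d\,\E\bigl[(1+\lambda\sigma_e\sigma')f'(y+h_e)^2\,\phi(\sigma_e,f(y+h_e))\bigr].
\]
By distortion, $\mathcal K^k1$ is at most $C$ times the expected sum of $w^2$ over paths of length $k$. Since $\alpha<2$, we have $\mathcal K^k1\le1/2$ for some $k$. Take $\phi=\sum_{j<k}\mathcal K^j1$, so that $\phi-\mathcal K\phi\ge1/2$. Approximate $\kappa_\phi$ uniformly within $1/4$ by a linear combination of products of finitely many polynomials $\phi_i$. Then
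\[
q(1)\le C\sum_i\ell(\phi_i)^2+\Lambda r(\|x\|+r).
\]
Let $\mathcal Q=\{\Phi[\phi_i]\}$. By \eqref{eq:calib}, the star statistic $\ip{\partial_1\Phi[\phi_i],x}$ has Poisson expectation $d\,\ell(\phi_i)$. The statistic $\|x\|^2$ has Poisson expectation $d\,q(1)$. Substituting these proves the lemma.
\end{proof}

\section{Controlling the decisions}\label{sec:decisions}

\subsection{Linear response}

\begin{proof}[Proof of Lemma~\ref{lem:adjoint}]
It suffices to construct $\psi\prec1$ on the tree. We then truncate it at $\Lambda$ and approximate it by a local function.

\step{Removing finite branches}
Let $\psi^0_e=\sum_k((J^\top)^kN)_e$ if the front of $e$ is finite, and $\psi_e^0=0$ otherwise. Finite trees have exponential tails, so $\psi^0\prec1$. The vector $\tilde N=N-(I-J^\top)\psi^0$ vanishes when the front is finite. Otherwise, let $v$ be the head of $e$ and $H=H_v=y_e+h_{\bar e}$. Then
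\[
\tilde N_e=\sum_{v'}(f^{\circ j})'(H)\tanh\bigl(f^{\circ j}(H)/\tau\bigr),\qquad j=\mathrm{dist}(v,v').
\]
The sum is over $v$ and the $\prec1$ vertices of the finite branches at $v$ in the front. The functions $f^{\circ j}/\lambda^j$ have derivatives bounded uniformly in $j$, and magnitude at least $c\min(|H|,1)$. Hence $\partial_H^l\tilde N_e\prec(\min(|H|,1)+\tau)^{-l}$ for every $l$.

\step{Centering}
Use a smooth partition of unity in $H$ to write $\tilde N=\sum_u\tilde N_u$, over dyadic $u\in[\tau,1]$. We can arrange that $\partial_H^l\tilde N_u\prec u^{-l}$, and that $\tilde N_u$ is supported on $|H|\le2u$ unless $u=1$. Regard $\tilde N_u$ as a function of $y=y_e$ and the front. Let $\phi_u(\sigma,y)$ be its mean over the front given $\sigma_e=\sigma$. Lemma~\ref{lem:anti} gives $|\partial_y^l\phi_u|\le\Lambda u^{1-l}$. So $\Phi_\tau=\Phi[\sum_u\phi_u]$ has the required derivatives.

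Put $n_u=\tilde N_u-\partial_1\Phi[\phi_u]$. By \eqref{eq:calib}, $n_u$ has mean zero over the front, for every $y$ and $\sigma_e$. Also
\begin{equation}\label{eq:nu}
u^l\partial_y^ln_u\prec\mathbf 1[|H|\le2u\text{ and the front is infinite}]+u .
\end{equation}
Fix $p$ with $\max(\alpha,1)<p<2$. For a smooth compactly supported $\chi$, integers $l\ge0$ and $k=O(\log\frac1\tau)$, and $\omega\ge\tau^{O(1)}$, let
\[
S_e(y,\omega)=\sum_{\gamma=(e,\dots,c)\text{ of length }k}\chi\Bigl(\log\frac{w(\gamma)}\omega\Bigr)\,(u^l\partial_y^ln_u)_c ,
\]
where $y$ is substituted for $y_e$. We claim that
\begin{equation}\label{eq:cancel}
S_e(y,\omega)\prec\omega^{-p/2}.
\end{equation}
Assume this for now. Sum $\omega S_e(y_e,\omega)$ over $\omega=e^{-i}\le C|\lambda|^k$, with a suitable $\chi$, and bound the weights below a large power of $\tau$ trivially. This gives $(J^\top)^kn_u\prec|\lambda|^{k(1-p/2)}+\tau^{20}$. So $\psi=\psi^0+\sum_{k<R}\sum_u(J^\top)^kn_u$ proves the lemma, for $R$ a large multiple of $\log\frac1\tau$.

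\step{Proof of the claim}
Suppose that $S\prec\tau^{-s}\omega^{-p/2}$ for all choices of the parameters. This is true for large $s$. We show that it then holds with $s/2$, and iterating gives \eqref{eq:cancel}. Union bounds over fine grids make all estimates uniform in $y$, $\omega$ and the starting edge.

We need two bounds on derivatives. The derivative in $\log\omega$ is a sum of the same type. The derivative in $y$ has two parts. Differentiating $n_u$ gives $\omega/u$ times a sum of the same type. Differentiating $\log w(\gamma)$ gives a sum over intermediate edges $z$. The term for $z$ is a coefficient $\prec w_z:=w(e,\dots,z)$ times a sum $S_z(y_z,\omega/w_z)$. Since $\sum_zw_z^{1+p/2}\prec1$,
\begin{equation}\label{eq:smooth}
|\partial_yS|+|\partial_{\log\omega}S|\prec\tau^{-s}\omega^{-p/2}\qquad\text{if }\omega\le u.
\end{equation}
Taking absolute values instead, \eqref{eq:nu} and Lemma~\ref{lem:count} give
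\begin{equation}\label{eq:rough}
|S|\prec1+u\omega^{-p},\qquad|\partial_yS|+|\partial_{\log\omega}S|\prec\frac\omega u(1+u\omega^{-p})\qquad\text{if }\omega\ge u.
\end{equation}

Write $S=\sum_cs_c$. Let $S^{(c)}$ be the sum of the other terms, computed with $y_{\bar c}$ set to $0$. Neither $S^{(c)}$, nor $y_c$, nor the weight of the path to $c$ depends on the front of $c$. So $\E[s_c(S^{(c)})^{2j-1}]=0$, and
\[
\E S^{2j}\le C_j\,\E\bigl[AB(|S|+A)^{2j-2}\bigr],\qquad A=\max_{c:\,s_c\ne0}|S-S^{(c)}|,\quad B=\sum_c|s_c| .
\]
Counting paths gives $A,B\prec\omega^{-p}$. If also $A\prec\tau^{-s}$, then H\"older's inequality gives $S\prec\tau^{-s/2}\omega^{-p/2}$, as required.

To bound $A$, fix $c$ with $s_c\ne0$, so that the path to $c$ has weight $\Theta(\omega)$. The term $s_c$ itself is $\prec1$. The other terms form $\prec1$ sums $S_z(y_z,\omega')$, one for each edge $z$ that branches off this path, with $\omega'=\omega/w_z$. By reversal and distortion, changing $y_{\bar c}$ moves $y_z$ and $\log\omega'$ by $\prec\omega'$, and by at most $C$. If $\omega'\le u$, then \eqref{eq:smooth} bounds the change in $S_z$ by $\tau^{-s}\omega'^{\,1-p/2}\le\tau^{-s}$. If $u\le\omega'\le C$, then \eqref{eq:rough} bounds it by $(1+u\omega'^{-p})\min(1,\omega'^2/u)\le C$. For larger $\omega'$ the sum is empty. Hence $A\prec\tau^{-s}$.
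\end{proof}

\subsection{Little information gives little correlation}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Reveal each label $\sigma_u$ at an independent uniform time $t_u\in[0,1]$.

\step{A martingale expansion}
On the tree, condition on the labels at distance $\ell$ from $v$. Let $M_u$ be the posterior mean of $\sigma_u$ just before time $t_u$. Revealing $\sigma_u$ changes the posterior mean of $\sigma_v$ by $C(v,u)(\sigma_u-M_u)$. Here $C(v,u)=\prod f'(h_e)$, over the edges from $v$ to $u$, with the fields of that moment. These increments are orthogonal.

Let $R$ be a large multiple of $\log\frac1\tau$, and let $\ell\to\infty$. By Lemma~\ref{lem:influence}(b),
\[
\sigma_v-m_v=\sum_{u:\ \mathrm{dist}(u,v)\le R,\ t_u\le1-\tau^{30}}C(v,u)(\sigma_u-M_u)
\]
up to an error of at most $\tau^{12}$ in $L^2$. By Fact~\ref{fact:known}(a), the distant labels are irrelevant at positive times. So $C(v,u)$ and $M_u$ are approximated arbitrarily well by local functions of the tree and the labels already revealed.

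On $G$, let $u_1,u_2,\dots$ be the order of revelation. Let $\xi_i$ be $\sigma_{u_i}$ minus its exact posterior mean given $G$, the order and the earlier labels. This posterior mean uses more information than the local approximation of $M_{u_i}$. It uses less than we would have if all labels outside a large ball were also given, in which case the non-edges contribute a field $o_n(1)$ (see \cite[Section 3]{ACGP21}). So it equals $M_{u_i}+o_n(1)$ in mean square, on average over $i$. We obtain
\[
\E\Bigl\|\sigma-m-\sum_{i\le(1-\tau^{30})n}\xi_i\,C_i\mathbf e_{u_i}\Bigr\|\le\tau^{11}+o_n(1).
\]
Here $\mathbf e_u$ is a coordinate vector, and $C_i$ is the matrix of the locally computed coefficients. It depends only on $G$ and the first $i-1$ revealed labels. In forming $C_i$ we split the vertices that have degree above $R$ or an edge without decay up to $R$. The cost of this is negligible.

\step{Removing large singular values}
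By Lemma~\ref{lem:sparse} and Fact~\ref{fact:esd}, $C_i=C_i'+C_i''$, where $C_i'$ has operator norm at most $\Lambda$ and $C_i''$ has squared Frobenius norm $o(n)$. The vertex $u_i$ is uniform among at least $\tau^{30}n$ vertices, and the $\xi_i$ are martingale differences. So the terms with $C''_i$ contribute $o_n(1)$ in norm.

\step{Change of measure}
Let $a_i=z^\top C_i'\mathbf e_{u_i}$, $X=\sum\xi_ia_i$ and $V=\sum a_i^2$. The order is independent of $(G,\sigma,\Omega)$, so
\[
\E V\le\Lambda^2n\,\E\|z\|^2\sum_{i\le(1-\tau^{30})n}\frac1{n-i+1}\le\Lambda^3n\,\E\|z\|^2 .
\]
If $\Omega$ were independent of $\sigma$ given $G$, Hoeffding's lemma would give $\E e^{sX-2s^2V}\le1$ for every $s>0$. By the Donsker--Varadhan inequality, the true joint law satisfies $s\,\E X\le\kappa n+2s^2\,\E V$. Optimizing over $s$ proves the lemma.
\end{proof}

\section{Proof of the tree estimates}\label{sec:tree}

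\subsection{Decay of influence}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Let $z_k(p)$ be the expected sum of $w^p$ over the paths of length $k$ ending at $e$. By the Mecke formula, $z_k(p)=d^k\E w^p$ for a single path whose labels form a Markov chain and whose side fields are independent given the labels. The same formula holds for paths starting at $e$. Conditioning on the two end labels changes probabilities by a bounded factor.

\step{Summability at $p=2$}
We show that $\sum_kz_k(2)<\infty$ in each $t$-revealed model. For a channel $\mu'$, let $M\sim\mu'$ and define
\[
(\mathcal L_{\mu'}\Psi)(x)=d\,\E\Bigl[(1+\lambda xM)\,\Psi\Bigl(\frac{\lambda x+M}{1+\lambda xM}\Bigr)\Bigr].
\]
Differentiating in the Poisson intensity shows that the derivative of $\mu\mapsto\int\Psi\,dQ\mu$ in a direction $\dot\mu$ is $\int\mathcal L_{Q\mu}\Psi\,d\dot\mu$. The numerator and denominator of $x'=(\lambda x+M)/(1+\lambda xM)$ are affine in $x$. Hence $(\mathcal L_{\mu'}\Psi)''=\mathcal T_{\mu'}\Psi''$, where
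\[
(\mathcal T_{\mu'}\phi)(x)=d\,\E\bigl[(1+\lambda xM)(\partial_xx')^2\phi(x')\bigr].
\]
Let $\mathcal T=(1-t)\mathcal T_{Q\mu_t}$. By the chain rule and distortion, $\mathcal T^k1(x)$ is within a constant factor of $z_k(2)$, for all $x$.

Let $M\sim\mu_t$, and define the finite positive measure $\nu(dx)=\E[M\mathbf 1_{M>x}]\,dx$ on $[-1,1]$. It satisfies $\E[M\Psi'(M)]=\int\Psi''d\nu$. Fact~\ref{fact:known}(b) is an equality at $\vartheta=1$, and differentiating it there gives
\[
\int\mathcal T\phi\,d\nu\le\int\phi\,d\nu-\frac t2\int_{-1}^1\phi(x)\,dx\qquad\text{for all }\phi\ge0 .
\]
So $\nu_0=\nu-\nu\mathcal T$ is a nonnegative measure, and it is nonzero if $t>0$.

For $t=0$, test $\nu_0$ against $\Psi''$, where $\Psi(x)=-\sqrt{1-x^2}$. Put $\beta=\E\sqrt{1-M^2}$ and $s=d\,\E[\lambda^2M^2/\sqrt{1-\lambda^2M^2}]>0$. Then $\mathcal L_{\mu_0}\Psi(x)=-d\beta\sqrt{1-\lambda^2x^2}$, so $\int\mathcal T\Psi''d\nu=\beta s$. On the other hand $\beta=\E[e^{-h_e}\mid\sigma_e=1]$, and the Poisson exponential formula gives $\E[e^{h_e}\mid\sigma_e=1]=\beta e^{2s}$. Therefore
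\[
\int\Psi''d\nu=\E\cosh h_e-\beta=\beta\,\frac{e^{2s}-1}2>\beta s .
\]
Thus $\nu_0\ne0$ for every $t$. By telescoping, $\sum_k\int\mathcal T^k1\,d\nu_0\le\nu([-1,1])$. Hence $\sum_kz_k(2)<\infty$.

\step{Part (b)}
Let $\bar z_k(p)$ be $d^k$ times the largest conditional mean of $\bar w^p$ given the end labels. For $R_0=\infty$, distortion gives $\bar z_k(p)\le Cz_k(p)$. So $\bar z_k(p)<1$ for some $k$ if $p>\alpha$ and $t=0$, and also if $p=2$ and $t$ is arbitrary.

This strict inequality survives small changes of $p$ and $t$, and the choice of a large finite $R_0$. Indeed, $\mu_t$ is continuous in $t$, by monotonicity and Fact~\ref{fact:known}(a). The finite-depth second moments therefore converge uniformly in $t$, by Dini's theorem, and Doob's inequality controls the supremum over depths. By compactness, one pair $p_0<2$, $R_0<\infty$ works for all $t$. In particular $\alpha<2$.

The weight $\bar w$ is submultiplicative, so $\bar z_k$ now decays exponentially. A $j$th moment is a sum over $j$-tuples of paths. Their union is a tree made of at most $2j$ unbranched segments. Each segment contributes at least one factor $\bar w^p$, all factors are at most $1$, and the interiors of the segments are independent given the labels. Summing over the lengths of the segments gives a finite bound.

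\step{Part (a)}
It remains to find the limit at the threshold. The quantity $\E m_v^2$ is a decreasing limit of continuous functions of $\lambda$, and it vanishes at $d\lambda^2=1$ \cite{EKPS00,MNS15}. So the side fields tend to $0$ in probability as $d\lambda^2\downarrow1$. Restricting to paths whose side fields are all small gives $z_k(p)\ge c\,(d|\lambda|^p-o(1))^k$. For $p<2$ we have $d|\lambda|^p\to d^{1-p/2}>1$, so eventually $\alpha\ge p$.

\step{Part (c)}
Let $\mu^{(j)}$ be the law of $\tanh h_e^{(j)}$. Integrate the derivative of $Q$ along the segment from $\mu_0$ to $\mu^{(j)}$. This gives $\int\Psi\,d(\mu^{(j+1)}-\mu_0)=\int\mathcal L_{\mu'_j}\Psi\,d(\mu^{(j)}-\mu_0)$ for some channels $\mu_j'\to\mu_0$. Starting from $\Psi(x)=x^2$ and iterating,
\[
\E(\tanh h_e^{(R)}-\tanh h_e)^2\le C\sup_x\mathcal T_{\mu'_0}\cdots\mathcal T_{\mu'_{R-1}}1(x).
\]
Choose $k$ with $\sup\mathcal T^k1<1/2$. By continuity, the same bound holds for every sufficiently late block of $k$ consecutive factors. This proves (c).

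\step{Part (d)}
Let $n(\tau)$ be the expected number in question. The upper bound follows from \eqref{eq:alpha}. For $p<\alpha$, there are arbitrarily small $\tau_0$ with $n(\tau_0)\ge\tau_0^{-p}$. A single length accounts for a fraction $c/\log\frac1{\tau_0}$ of these paths. Concatenating $j$ blocks of that length and using distortion gives
\[
n\bigl((\tau_0/C)^j\bigr)\ge\bigl(c\,\tau_0^{-p}/\log\tfrac1{\tau_0}\bigr)^j .
\]
Now let $j\to\infty$, then $\tau_0\to0$, and then $p\to\alpha$.
\end{proof}

\subsection{Anticoncentration}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Root the back of $e$ at its tail. Say that a vertex \emph{survives} if its subtree is infinite. Let $P(\tau)$ be the largest probability that the root survives and $y_e$ lies in an interval of length $\tau$. Let $D=\liminf_{\tau\to0}\log P(\tau)/\log\tau$, which lies in $[0,1]$.

\step{The law of $y_e$ is locally flat}
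Condition on survival and on the root label, and let $k$ be a small multiple of $\log\frac1\tau$. Except with probability $\tau^c$, two things hold. First, at least $j=\lfloor\tau^{-2c_1}\rfloor$ vertices survive at depth $k$, for a small $c_1>0$. Second, the degrees along every path to depth $k$ sum to $O(k)$. The second property makes the weights of all these paths at least $\tau^{1/4}$.

From each of $j$ surviving vertices at depth $k$, follow the ray that always takes the first surviving child. Expose labels and side trees as you go. Pause when the exposed part of the ray, with input $0$, has weight at most $\tau^{1/2}$. Also expose everything outside the subtrees of these $j$ vertices. By distortion, the weight $W_i$ of the path from the $i$th of them to the root is now known up to a constant factor. Continue each ray until its weight is at most $\tau/W_i$. Outside a negligible event, the overshoot is a factor $\tau^{o(1)}$.

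The messages $Y_1,\dots,Y_j$ from the unexposed subtrees are conditionally independent, and each has one of two fixed nondegenerate laws. The message $y_e$ is monotone in each of them, with slope between $\tau^{1+o(1)}$ and $C\tau$ in magnitude. By McDiarmid's inequality, it lies in an interval of length $\tau^{1-c_1-o(1)}$ with conditional probability at least $1-\tau$.

Each $Y_i$ is, with constant probability, a fair choice between two values a constant apart. Condition on everything but these fair choices. Sperner's theorem then shows that every interval of length $\tau$ has conditional probability at most $\tau^{-o(1)}j^{-1/2}=\tau^{c_1-o(1)}$.

\step{Two surviving children}
In this case $h_e=y_1+y_2+\text{rest}$, with summands that are independent given the labels and the set of surviving children. Apply local flatness to $y_2$, and then the definition of $D$ to $y_1$. The probability of this case together with $h_e\in I$ is at most
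\[
\tau^{(1-c_1)D+c_1-o(1)}+\tau^{D+c-o(1)}\le\tau^{D'-o(1)} .
\]
Here $D'\in(D,1]$ if $D<1$, and $D'=1$ if $D=1$.

\step{The general case}
Descend from the root to the first vertex with two surviving children, and let $h$ be its field. If it has depth $i$, then $h_e=f^{\circ i}(h)$. This depth costs a factor $d_*^i$ in probability, where $d_*<1$ solves $d_*e^{-d_*}=de^{-d}$. Note that $d_*<1/d<|\lambda|$.

Outside a negligible event $|h|=o(\log\frac1\tau)$, and on that range $|(f^{\circ i})'|\ge|\lambda|^i\tau^{o(1)}$. So the preimage of $I$ is covered by $|\lambda|^{-i}\tau^{-o(1)}$ intervals of length $\tau$. Summing the geometric series in $d_*/|\lambda|$ gives the bound $\tau^{D'-o(1)}$ for both $h_e$ and $y_e$. Thus $D\ge D'$, which forces $D=D'=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We bound the $j$th factorial moment. Fix $j$ distinct paths, with last edges $c_1,\dots,c_j$ and last vertices $v_1,\dots,v_j$. Condition on everything except the fronts of these edges. The fields $h_i=h_{\bar c_i}$ are then independent. By distortion they change the weights by at most a factor $C_j$.

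The numbers $\tanh H_{v_i}$ are the means of $j$ leaves in an Ising model on a finite tree, with external fields $h_i$ at those leaves. If $|H_{v_i}|\le u$ then $|h_i|\le b+1$. On this box the covariance matrix of the leaves is at least $cI$, because the leaves are independent given the other spins. So the map from fields to means is strongly monotone there. The set of $(h_i)$ for which all $|H_{v_i}|\le u$ therefore has diameter at most $C_ju$.

By Lemma~\ref{lem:anti}, the probability that $(h_i)$ lies in this set and all the fronts are infinite is at most $(\Lambda u)^j$. By Lemma~\ref{lem:influence}(b), the number of paths of weight at least $\omega/C_j^2$ has $j$th moment $O_j(\omega^{-pj})$. So the factorial moment is at most $(\Lambda u\omega^{-p})^j$, for every fixed $j$. Markov's inequality and a union bound over a fine grid of inputs finish the proof.
\end{proof}

\begin{thebibliography}{HHMRS26}\small\itemsep0pt
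\bibitem[ACGP21]{ACGP21} E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. COLT 2021. arXiv:2101.12601.
\bibitem[BKS99]{BKS99} I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 1999.
\bibitem[BLM15]{BLM15} C. Bordenave, M. Lelarge, L. Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. FOCS 2015.
\bibitem[DdNS21]{DdNS21} J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. FOCS 2021.
\bibitem[DHLSS25]{DHLSS25} J. Ding, Y. Hua, K. Lindberg, D. Steurer, A. Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.
\bibitem[Edm71]{Edm71} J. Edmonds. Matroids and the greedy algorithm. \emph{Math. Programming}, 1971.
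\bibitem[EKPS00]{EKPS00} W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 2000.
\bibitem[EKY13]{EKY13} L. Erd\H os, A. Knowles, H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e}, 2013.
\bibitem[Haa79]{Haa79} U. Haagerup. An example of a non nuclear $C^*$-algebra which has the metric approximation property. \emph{Invent. Math.}, 1979.
\bibitem[HHMRS26]{HHMRS26} S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.
\bibitem[HL24]{HL24} S. B. Hopkins, A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768.
\bibitem[LM22]{LM22} A. Liu, A. Moitra. Minimax rates for robust community detection. FOCS 2022.
\bibitem[Mas14]{Mas14} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. STOC 2014.
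\bibitem[MMV16]{MMV16} K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Learning communities in the presence of errors. COLT 2016.
\bibitem[MNS15]{MNS15} E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 2015.
\bibitem[MNS16]{MNS16} E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 2016.
\bibitem[MNS18]{MNS18} E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 2018.
\bibitem[MRW24]{MRW24} S. Mohanty, P. Raghavendra, D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. STOC 2024.
\bibitem[RZ16]{RZ16} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
\bibitem[YP22]{YP22} Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
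\end{thebibliography}

\end{document}
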